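# A sharp limit on the positive-definiteness of the Bagging correlation matrix estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**
Averaging sample correlation matrices over bootstrap resamples can give a positive-definite matrix when the dimension $p$ exceeds the sample size $n$. We determine how large its smallest eigenvalue can be. Fix an integer $k\ge1$ and let $n^k\ll p\ll n^{k+1}$. With infinitely many resamples, the supremum of the smallest eigenvalue over all datasets without ties converges to $(1+e)^{-k}$. The upper bound holds with high probability for any number of resamples. In the same range, for i.i.d. symmetric continuous entries and many more than $p/n$ resamples, we describe the spectral distribution without moment conditions. It collapses to zero under finite variance, has limiting support $[0,(1+e)^{-k}]$ for regularly varying tails of index in $(0,2)$, and concentrates at $(1+e)^{-k}$ for slowly varying tails. We also give one very heavy-tailed law for which, with i.i.d. entries and enough resamples, the smallest eigenvalue stays away from zero with high probability whenever $p$ is polynomial in $n$.

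**Keywords** Bagging technique · Smallest eigenvalue · Hoeffding decomposition · Heavy tails · Random matrix

## 1 Introduction

Many multivariate procedures require the inverse of a correlation matrix. When there are more variables than observations, the sample correlation matrix has no inverse and must be modified. The stability of the resulting inverse depends on the smallest eigenvalue. Linear shrinkage (Ledoit and Wolf, 2004) controls this eigenvalue directly, whereas thresholding may make it negative (Guillot and Rajaratnam, 2012).

Bongiorno (2020) and Wang, Du and Fan (2022) proposed a modification based on Bagging (Breiman, 1996), which averages the correlation matrices of $T$ bootstrap resamples. Bongiorno's dimension count indicates that about $1.58\,p/n$ resamples give full rank. The main result of Wang et al. states that, for general continuous data and enough resamples, the average is almost surely positive-definite whenever $p<\binom{2n-1}{n}-n$. Neither paper bounds the smallest eigenvalue. We ask how far positive-definiteness can be strengthened, even for the most favourable data.

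Two lines of random matrix theory are close to this question. Heiny and Yao (2022) found the limiting spectrum of the ordinary sample correlation matrix for symmetric infinite-variance data with $p$ proportional to $n$. For inner-product kernel matrices, El Karoui (2010) and Ghorbani et al. (2021) showed that low-degree terms have low rank while high-degree terms act as a ridge; see also Misiakiewicz (2022) and Kogan et al. (2024). We borrow this splitting. In our problem the size of the ridge depends on the column of data, and the main task is to maximize it over all columns.

Write $\gamma=1/(1+e)\approx0.269$ and fix $k\ge1$. Our contributions are as follows.

(a) If $p\gg n^k$, then for every dataset without ties and every $T$, the smallest eigenvalue is at most $\gamma^k+o(1)$ with high probability. If $p\ll n^{k+1}$ and $T\gg p\log p$, some datasets achieve $\gamma^k-o(1)$.

(b) For i.i.d. symmetric continuous entries, $n^k\ll p\ll n^{k+1}$ and $T\gg p/n$, we identify the asymptotic spectral distribution.

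(c) For i.i.d. entries from an explicit heavy-tailed law and $T\gg p\log p$, positive-definiteness improves to a constant lower bound in every polynomial dimension.

Section 2 sets up the estimator. Section 3 gives the upper bound and the limiting spectrum, Sect. 4 gives the examples, and Sect. 5 concludes. All proofs are in Appendix A.

## 2 Bagging estimator

Let $\mathbf X$ be an $n\times p$ data matrix with columns $x_1,\dots,x_p$. A vector is *tie-free* if its entries are distinct, and $\mathbf X$ is tie-free if all its columns are. Independent observations with continuous marginals are almost surely tie-free.

Throughout, $k\ge1$ is fixed, $n\to\infty$ and $p=p(n)>n$. We write $a\ll b$ for $a/b\to0$, put $q=1-1/e$, and set $0/0=0$. The Euclidean norm is $|\cdot|$. For a generic column $x$, the symbol $x_i$ denotes its $i$-th entry.

**Definition 1** (Bagging Estimator) Draw $n$ rows of $\mathbf X$ uniformly with replacement and compute their sample correlation matrix. Let $\mathbf R^{(1)},\dots,\mathbf R^{(T)}$ be independent repetitions, and define
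$$\mathbf R^{\rm Bag}=\frac1T\sum_{t=1}^T\mathbf R^{(t)},\qquad \mathbf R^\infty=E[\mathbf R^{(1)}\mid\mathbf X].$$
The case $T=\infty$ means $\mathbf R^{\rm Bag}=\mathbf R^\infty$.

With probability $n^{1-n}$ a resample repeats a single row, and we then set $\mathbf R^{(t)}=0$. Redrawing such resamples would only multiply $\mathbf R^\infty$ by $1+o(1)$.

We next write $\mathbf R^\infty$ as a Gram matrix. Take an infinite sequence of independent uniform draws from $\{1,\dots,n\}$ and an independent $N\sim{\rm Poisson}(n)$. Let $b_i$ and $w_i$ count the occurrences of $i$ among the first $n$ and the first $N$ draws. Then $b$ describes a bootstrap resample, and $w_1,\dots,w_n$ are i.i.d. Poisson(1). Let $\mathcal H$ be the Hilbert space of square-integrable random vectors in $\mathbb R^n$ on this probability space, with $\langle g,h\rangle=E(g\cdot h)$ and norm $\|\cdot\|$. The data are held fixed in this inner product.

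**Definition 2** (Features) For $x,y\in\mathbb R^n$ and a vector of counts $v$, let
$$u(x,b)_i=\frac{\sqrt{b_i}\,(x_i-\bar x_b)}{\{\sum_l b_l(x_l-\bar x_b)^2\}^{1/2}},\qquad f(y,v)_i=\frac{\sqrt{v_i}\,y_i}{\{\sum_l v_ly_l^2\}^{1/2}},$$
where $\bar x_b=n^{-1}\sum_l b_lx_l$. Put $u_x=u(x,b)$ and $f_y=f(y,w)$.

Both features lie in the unit ball of $\mathcal H$, and $\mathbf R^\infty$ is the Gram matrix of $u_{x_1},\dots,u_{x_p}$. We apply the Hoeffding decomposition (Efron and Stein, 1981) to the $i$-th coordinate of $f_y$, holding $w_i$ fixed.

**Definition 3** (Residual Weight) Let $g\in\mathcal H$ be a function of $w$, and let $E_l$ integrate out $w_l$. For a set $S$ not containing $i$, put
$$g_{i,S}=\prod_{l\in S}(I-E_l)\,E[g_i\mid w_l,\ l\in S\cup\{i\}].$$
For each $i$, these components are orthogonal and sum to $g_i$. Define the orthogonal projection $Q_k$ and the *residual weight* $d_k$ by
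$$(Q_kg)_i=\sum_{|S|\ge k}g_{i,S},\qquad d_k(y)=\|Q_kf_y\|^2 .$$

The same definitions apply to $y\in\ell^2$, using infinitely many Poisson variables and finite sets $S$. The value $d_k(y)$ is unchanged by permutations, sign changes, rescaling and appending zeros.

## 3 Theoretical properties

### 3.1 Positive-definiteness

The first lemma removes the centering and the dependence between the bootstrap counts, uniformly in the data.

**Lemma 1** *There is an absolute constant $C$ such that the following hold for $n\ge9$.*

1. *For every tie-free $x\in\mathbb R^n$, there is a shift $y=x-c\mathbf 1$ with $\|u_x-f_y\|^2\le Cn^{-1/2}$.*
2. *If $x$ has i.i.d. symmetric continuous entries, then $E\|u_x-f_x\|^2\le Cn^{-1/2}$.*

The low-order parts of all features lie close to one subspace of dimension $O(n^k)$.

**Lemma 2** *For every $\epsilon>0$, there is a subspace $\mathcal V\subset\mathcal H$ of dimension at most $C_{k,\epsilon}n^k$ such that $(I-Q_k)f_y$ is within distance $\epsilon$ of $\mathcal V$ for every $y\in\mathbb R^n$.*

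So when $p\gg n^k$, only the residual weight can keep the small eigenvalues away from zero. It has an exact integral representation. Let $L(t)=Ee^{-tw_1}=\exp(e^{-t}-1)$ and $a_l=y_l^2$. For $s>0$ and $0<\theta<1$, put
$$L_l=L(sa_l),\qquad M_l=L(\theta sa_l)\,L((1-\theta)sa_l),\qquad D_l=L_l-M_l .$$
A dot denotes differentiation in $s$.

**Lemma 3** *For every finite or square-summable $y$,*
$$\|(f_y)_{i,S}\|^2=\int_0^1\frac{d\theta}{\pi\sqrt{\theta(1-\theta)}}\int_0^\infty(-\dot L_i)\prod_{l\in S}D_l\prod_{l\notin S\cup\{i\}}M_l\;ds. \tag{1}$$
*Moreover,*
$$0\le D_l\le(1-L_l)/e\qquad\text{and}\qquad D_l\le L_l(\log L_l)^2. \tag{2}$$

This leads to the central inequality of the paper.

**Theorem 1** *For all $n,k\ge1$ and all $y\in\mathbb R^n$,*
$$d_k(y)\le(1+e)^{-k}.$$
*For each $k$, the right side is the supremum of the left side over $n$ and $y$.*

The supremum is approached when each entry of $y$ is far larger than the next. The feature then records only the first row that appears in the resample, as in min-wise hashing (Broder, 1997). Combining Theorem 1 with Lemmas 1 and 2 gives a bound with no distributional assumption.

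**Theorem 2** *Suppose $p\gg n^k$, and let $\delta>0$. For all large $n$, every tie-free $\mathbf X$ satisfies $\lambda_{\min}(\mathbf R^\infty)\le\gamma^k+\delta$ and, for every $T$,*
$$\Pr\big(\lambda_{\min}(\mathbf R^{\rm Bag})>\gamma^k+\delta\mid\mathbf X\big)\le\exp(-\delta^2p/n).$$

### 3.2 Limiting spectrum

For independent columns, the high-order parts are nearly orthogonal. Fix $K<n$ and let $A$ index the $K$ largest values of $|x_i|$. Define $h_x\in\mathcal H$ by
$$(h_x)_i=\sum_{S\subset A\setminus\{i\},\ |S|\ge k}(f_x)_{i,S}.$$

**Lemma 4** *For every $x$, we have $d_k(x)-\|h_x\|^2=\|Q_kf_x-h_x\|^2\le2/K$. If $x$ and $x'$ are independent and have i.i.d. symmetric continuous entries, then*
$$E\langle h_x,h_{x'}\rangle^2\le\frac{K^{2k}}{n(n-1)^k}.$$

Let $\mu_{\mathbf G}$ be the empirical distribution of the eigenvalues of $\mathbf G$. Let $\Delta(\mu,\nu)$ be the supremum of $|\int g\,d\mu-\int g\,d\nu|$ over functions $g$ whose Lipschitz constant and total variation are at most one. This distance metrizes weak convergence.

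**Theorem 3** *Let $\mathbf X$ have i.i.d. entries from a symmetric continuous law, which may depend on $n$. Let $\nu_n$ be the law of the residual weight $d_k$ of one column. If $n^k\ll p\ll n^{k+1}$, and $T\gg p/n$ or $T=\infty$, then*
$$\Delta(\mu_{\mathbf R^{\rm Bag}},\nu_n)\to0\quad\text{in probability}.$$

The condition on $T$ is close to minimal, since $\mathbf R^{\rm Bag}$ has rank at most $nT$.

**Corollary 1** *In Theorem 3, let the entries be copies of a fixed variable $\xi$. Then $\mu_{\mathbf R^{\rm Bag}}$ has the following weak limits in probability.*

1. *If $E\xi^2<\infty$, the limit is the point mass at $0$.*
2. *If $\Pr(|\xi|>t)$ is regularly varying with index $-\alpha$, where $0<\alpha<2$, the limit is the law of $d_k(\Gamma_1^{-1/\alpha},\Gamma_2^{-1/\alpha},\dots)$. Here the $\Gamma_i$ are the arrival times of a unit-rate Poisson process. This law has support $[0,\gamma^k]$ and no atom at $0$.*
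3. *If $\Pr(|\xi|>t)$ is slowly varying, the limit is the point mass at $\gamma^k$.*

Poisson weights on the extreme observations, as in the second case, are familiar from the bootstrap of an infinite-variance mean (Knight, 1989).

## 4 Examples

### 4.1 Case 1: datasets attaining the bound

The last case of Corollary 1 places almost all eigenvalues at $\gamma^k$. Selecting a subset of the columns removes the exceptionally small ones.

**Theorem 4** *If $p\ll n^{k+1}$, there are tie-free $n\times p$ matrices with $\lambda_{\min}(\mathbf R^\infty)\ge\gamma^k-o(1)$. If also $T\gg p\log p$, these matrices satisfy $\lambda_{\min}(\mathbf R^{\rm Bag})\ge\gamma^k-o_P(1)$.*

**Corollary 2** *Let $\lambda^*(n,p)$ be the supremum of $\lambda_{\min}(\mathbf R^\infty)$ over tie-free $n\times p$ matrices. If $n^k\ll p\ll n^{k+1}$, then*
$$\lambda^*(n,p)\to(1+e)^{-k}.$$
*For any sequence $p(n)>n$, we have $\liminf\lambda^*(n,p)>0$ if and only if $\log p/\log n$ is bounded.*

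The first three limits are approximately $0.269$, $0.072$ and $0.019$. In particular, when $p$ grows faster than every power of $n$, no tie-free data keep the smallest eigenvalue away from zero.

### 4.2 Case 2: independent heavy-tailed data

A constant lower bound is also possible without selecting columns.

**Theorem 5** *Let the entries of $\mathbf X$ be i.i.d. copies of $\pm\exp(\exp(1/U))$, where $U$ is uniform on $(0,1)$ and the sign is fair and independent of $U$. If $p^2\ll n^{k+1}$, and $T\gg p\log p$ or $T=\infty$, then*
$$\lambda_{\min}(\mathbf R^{\rm Bag})\ge\gamma^k-o_P(1).$$

Thus $p\le n^\beta$ gives the lower bound $(1+e)^{-\lfloor2\beta\rfloor}$. We do not claim that this constant is optimal.

This law has no finite moments. However, conditioning every $U$ to exceed $1/(n^2p)$ changes the law of $\mathbf X$ by at most $1/n$ in total variation. The conclusion therefore also holds for a bounded continuous law, depending on $n$, whose population correlation matrix is the identity.

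## 5 Summary

Between the dimensions $n^k$ and $n^{k+1}$, the best smallest eigenvalue that Bagging can produce from tie-free data is asymptotically $(1+e)^{-k}$. The constant comes from a sharp inequality for a self-normalized vector with Poisson weights. For i.i.d. symmetric entries, the same quantity determines the spectral distribution. Its limit is zero under a fixed finite-variance law and positive under the heavy-tailed laws of Corollary 1.

These results concern the small eigenvalues and do not imply that the estimator is accurate for heavy-tailed data. The exact limit of $\lambda^*(n,p)$ when $p/n^k$ tends to a positive constant remains open.

## Appendix A: proofs of Lemmas & Theorems

**Proof of Lemma 1** Put $Z(v)=\sum_iv_iy_i^2$. If $v\le v'$ coordinatewise, then $f(y,v)\cdot f(y,v')\ge\{Z(v)/Z(v')\}^{1/2}\ge Z(v)/Z(v')$. Hence
$$|f(y,v)-f(y,v')|^2\le2\,\frac{Z(v')-Z(v)}{Z(v')}, \tag{3}$$
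and this also holds when either sum vanishes. One of $b,w$ dominates the other. Given $N$, the first $\max(N,n)$ draws are exchangeable, so the fraction in (3) has conditional mean at most $|N-n|/n$. Thus $E|f(y,b)-f(y,w)|^2\le2n^{-1/2}$ for every $y$.

If $y$ is a shift of $x$, then $u(x,b)$ is the normalized projection of $f(y,b)$ orthogonal to the unit vector $(\sqrt{b_i/n})_i$. Therefore
$$|u(x,b)-f(y,b)|^2\le2-2\sqrt{1-\kappa^2}\le2\kappa^2,\qquad \kappa^2=\frac{(\sum_ib_iy_i)^2}{nZ(b)}.$$
It remains to bound $E\kappa^2$.

(1) Let $m=\lfloor\sqrt n\rfloor$. Let $B$ index the entries left after removing the $m$ largest and the $m$ smallest, and let $c$ be their mean. Put $V=\sum_By_i^2>0$ and $\tau=\max_By_i^2$. This maximum occurs at one end of $B$, so at least $m$ entries have $y_i^2\ge\tau$.

The variable $Y=\sum_ib_i\min(y_i^2,\tau)$ satisfies
$$Y\le Z(b),\qquad EY\ge\max(V,m\tau),\qquad {\rm Var}\,Y\le\tau EY\le(EY)^2/m.$$
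By Chebyshev's inequality, $\Pr(Z(b)<V/2)\le4/m$. On the complementary event, Cauchy–Schwarz applied outside $B$ gives
$$\kappa^2\le\frac2n\sum_{i\notin B}b_i+\frac4{nV}\Big(\sum_{i\in B}b_iy_i\Big)^2.$$
Since $\sum_By_i=0$, the last square has mean $V$. As $\kappa^2\le1$, we obtain $E\kappa^2\le4/m+4m/n+4/n=O(n^{-1/2})$.

(2) Take $y=x$. Averaging over the signs of the entries gives
$$E\kappa^2\le n^{-1}E\max_ib_i\le n^{-1}\Big(\sum_iEb_i^2\Big)^{1/2}\le\sqrt{2/n}.\qquad\square$$

**Proof of Lemma 2** For an integer $r\ge1$, let $g=f(y,w\wedge r)$. Put $Z_i=\sum_{l\ne i}w_la_l$. By (3) and independence,
$$\|f_y-g\|^2\le2E(w_1-r)_+\sum_iE\frac{a_i}{a_i+Z_i}\le2e\,E(w_1-r)_+ .$$
The last step uses $e^{-1}E\{a_i/(a_i+Z_i)\}=E[(f_y)_i^2;\,w_i=1]$. Choose $r$ so that the bound is at most $\epsilon^2$. Then $(I-Q_k)g$ is within $\epsilon$ of $(I-Q_k)f_y$.

The $i$-th coordinate of $(I-Q_k)g$ is a sum of functions, each depending on $w_i\wedge r$ and at most $k-1$ other truncated counts. Such vectors form a space $\mathcal V$ of dimension at most $n^k(r+1)^k$, which does not depend on $y$. □

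**Proof of Lemma 3** Apply the identity $z^{-1/2}=\int_0^\infty e^{-tz}(\pi t)^{-1/2}dt$ to the denominator of $f_y$. When $w_ia_i>0$, independence gives
$$(f_y)_{i,S}=\sqrt{w_i}\,y_i\int_0^\infty e^{-ta_iw_i}\prod_{l\in S}\{e^{-ta_lw_l}-L(ta_l)\}\prod_{l\notin S\cup\{i\}}L(ta_l)\,\frac{dt}{\sqrt{\pi t}}.$$
Otherwise the component is zero. Write its square as a double integral in $t,t'$ and take expectations. Fubini's theorem applies because both products are bounded by one in absolute value.

Substitute $t=\theta s$ and $t'=(1-\theta)s$, with Jacobian $s$. Each $l\in S$ contributes the covariance $D_l$, and each remaining $l\ne i$ contributes $M_l$. The index $i$ contributes $E[a_iw_ie^{-sa_iw_i}]=-\dot L_i$. This proves (1).

For (2), put $z_1=e^{-\theta sa_l}$, $z_2=e^{-(1-\theta)sa_l}$ and $z=\sqrt{z_1z_2}$. Then $L_l=e^{z^2-1}$, and since $z_1+z_2\ge2z$,
$$0\le D_l=L_l\{1-e^{-(1-z_1)(1-z_2)}\}\le L_l\{1-e^{-(1-z)^2}\}. \tag{4}$$
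The right side is at most $L_l(1-z^2)^2=L_l(\log L_l)^2$.

Next, the function $\phi(t)=e^{-t^2}-1+qt$ is nonnegative on $[0,1]$. Indeed, on $[2^{-1/2},1]$ it is convex, with $\phi(1)=0$ and $\phi'(1)=1-3/e<0$. On $[0,2^{-1/2}]$ it is concave, with nonnegative endpoint values. The inequality $\phi(z)+\phi(1-z)\ge0$ reads
$$1-e^{-(1-z)^2}\le e^{-z^2}-e^{-1}.$$
Substituting in (4) gives $D_l\le(1-L_l)/e$. □

**Proof of Theorem 1** Fix $\theta$. For each $s$ and $i$,
$$\sum_{S\not\ni i,\ |S|\ge k}\ \prod_{l\in S}D_l\prod_{l\notin S\cup\{i\}}M_l=\Big(\prod_{l\ne i}L_l\Big)\Pr\Big(\sum_{l\ne i}\zeta_l\ge k\Big), \tag{5}$$
where the $\zeta_l$ are independent Bernoulli variables with means $D_l/L_l$. Define
$$D_l^*=(1-L_l)/e,\qquad M_l^*=L_l-D_l^*.$$
By (2) and $L_l\ge1/e$, we have $D_l\le D_l^*\le L_l$. So replacing $(D_l,M_l)$ by $(D_l^*,M_l^*)$ raises the Bernoulli means and can only increase (5).

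Let $P_m(s)$ and $P_m^{(i)}(s)$ be the coefficients of $z^m$ in $\prod_l(M_l^*+zD_l^*)$ and $\prod_{l\ne i}(M_l^*+zD_l^*)$. Put
$$c_m=\gamma^{\max(k-m,0)},\qquad G(s)=\sum_mc_mP_m(s).$$
Then $G\ge0$ and $G(0)=\gamma^k$. Since $\dot M_l^*=(1+1/e)\dot L_l$ and $\dot D_l^*=-\dot L_l/e$,
$$-\dot G=\sum_i(-\dot L_i)\sum_mP_m^{(i)}\,\frac{(1+e)c_m-c_{m+1}}e .$$
The fraction equals $0$ for $m<k$ and $1$ for $m\ge k$. Hence
$$\int_0^\infty\sum_i(-\dot L_i)\sum_{m\ge k}P_m^{(i)}\,ds=G(0)-G(\infty)\le\gamma^k.$$
The measure on $\theta$ in (1) has total mass one, so $d_k(y)\le\gamma^k$.

For sharpness, take $y_i=t^i$ and let $t\downarrow0$. By bounded convergence, $f_y$ converges in norm to the vector $f^\circ$ with
$$f_i^\circ=\mathbf 1\{w_1=\dots=w_{i-1}=0<w_i\}.$$
The indicator of $\{w_l=0\}$ has mean $1/e$ and variance $q/e$. Therefore
$$\sum_{i,S}\|f^\circ_{i,S}\|^2z^{|S|}=\sum_{i=1}^nq\,(e^{-2}+zq/e)^{i-1}.$$
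As $n\to\infty$, the coefficients increase to those of $(1-\gamma)/(1-\gamma z)$. Thus
$$\|Q_kf^\circ\|^2\uparrow\gamma^k, \tag{6}$$
with equality for the infinite sequence. □

**Proof of Theorem 2** Fix $\epsilon>0$ and take $\mathcal V$ from Lemma 2. By Lemma 1 and Theorem 1, for large $n$ every $u_{x_j}$ is within $\gamma^{k/2}+2\epsilon$ of $\mathcal V$.

Let $\Phi:\mathbb R^p\to\mathcal H$ map the $j$-th basis vector to $u_{x_j}$, so that $\mathbf R^\infty=\Phi^*\Phi$. Let $\mathbf P$ be the orthogonal projection onto $\ker(P_{\mathcal V}\Phi)$. Its rank is at least $p-\dim\mathcal V=(1-o(1))p$, and
$${\rm tr}(\mathbf P\mathbf R^\infty)=\|(I-P_{\mathcal V})\Phi\mathbf P\|_{\rm HS}^2\le p(\gamma^{k/2}+2\epsilon)^2.$$
Every symmetric $\mathbf G$ satisfies $\lambda_{\min}(\mathbf G)\le{\rm tr}(\mathbf P\mathbf G)/{\rm rank}\,\mathbf P$. Taking $\epsilon$ small proves the first claim.

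If $T<p/n$, then $\mathbf R^{\rm Bag}$ is singular and the second claim is trivial. Otherwise, given $\mathbf X$, the variables ${\rm tr}(\mathbf P\mathbf R^{(t)})/p$ are i.i.d. in $[0,1]$. By Hoeffding's inequality, their average exceeds its mean by $\delta/\sqrt2$ with probability at most $e^{-\delta^2T}\le e^{-\delta^2p/n}$. Outside this event, $\lambda_{\min}(\mathbf R^{\rm Bag})\le\gamma^k+\delta$ for small $\epsilon$ and large $n$. □

**Proof of Lemma 4** Apply Lemma 3 with $y=x$, and put $H(s)=-\sum_l\log L_l$. The terms $-\log L_l$ increase with $a_l$, so those outside $A$ are at most $H/K$. By (2), $\sum_{l\notin A}D_l/L_l\le H^2/K$. Also,
$$\sum_i(-\dot L_i)\prod_{l\ne i}L_l=\dot He^{-H}.$$
Formula (1) and a union bound for the Bernoulli variables in (5) now give
$$\sum_i\sum_{S\not\subset A}\|(f_x)_{i,S}\|^2\le\frac1K\int_0^\infty H^2e^{-H}\dot H\,ds\le\frac2K.$$
The first claim follows by orthogonality.

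For the second claim, $(h_x)_i$ is ${\rm sign}(x_i)$ times a function of the absolute values of the entries. Averaging over signs gives
$$E\langle h_x,h_{x'}\rangle^2=\sum_iE\langle(h_x)_i,(h_{x'})_i\rangle^2.$$
The $i$-th inner product is at most $\|(f_x)_i\|\,\|(f_{x'})_i\|$ in absolute value. It vanishes unless $A\setminus\{i\}$ and $A'\setminus\{i\}$ share at least $k$ elements, where $A'$ is the corresponding set for $x'$.

Condition on $x$, on $x_i'$, and on the unordered collection of the other entries of $x'$. This fixes both norms, while $A'\setminus\{i\}$ is a uniform subset of a fixed size at most $K$. The intersection condition therefore has probability at most $K^k\{K/(n-1)\}^k$. Finally, exchangeability gives $E\|(f_x)_i\|^2\le1/n$, and likewise for $x'$. Summing over $i$ completes the proof. □

**Proof of Theorem 3** For symmetric $p\times p$ matrices, eigenvalue interlacing and Lidskii's inequality give
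$$\Delta(\mu_{\mathbf G},\mu_{\mathbf G'})\le\frac{{\rm rank}(\mathbf G-\mathbf G')}p,\qquad \Delta(\mu_{\mathbf G},\mu_{\mathbf G'})\le\frac{\|\mathbf G-\mathbf G'\|_1}p\le\frac{\|\mathbf G-\mathbf G'\|_F}{\sqrt p}, \tag{7}$$
where $\|\cdot\|_1$ is the trace norm. For Gram matrices of vectors $g_j$ and $g_j'$ of norm at most $2$, the trace norm bound implies
$$\Delta(\mu_{\mathbf G},\mu_{\mathbf G'})\le4\Big(\frac1p\sum_j\|g_j-g_j'\|^2\Big)^{1/2}. \tag{8}$$

*Step 1: Poisson weights.* Take independent copies $(b^t,w^t)$ of $(b,w)$. Then $\mathbf R^{\rm Bag}$ is the Gram matrix of the vectors $T^{-1/2}(u(x_j,b^t))_{t\le T}$. Define $\mathbf F_T$ in the same way from $f(x_j,w^t)$, and let $\mathbf F_\infty$ be the Gram matrix of the $f_{x_j}$. By Lemma 1(2) and (8), $\Delta(\mu_{\mathbf R^{\rm Bag}},\mu_{\mathbf F_T})\to0$ in probability. This includes the case $T=\infty$.

*Step 2: infinitely many resamples.* Let $J$ count the nonzero $w_i$. If $w_i>0$, then
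$$f(x,w)_i^2\le\frac{w_ix_i^2}{\sum_{l:w_l>0}x_l^2},$$
and the right side has conditional mean $w_i/J$ given $w$. For independent columns $x,x'$, averaging over signs therefore yields
$$E\{f(x,w)\cdot f(x',w)\}^2\le E\Big[\frac{\sum_iw_i^2}{J^2};\,J\ge1\Big]=\frac2qE\Big[\frac1J;\,J\ge1\Big]=O(1/n),$$
because $J\sim{\rm Binomial}(n,q)$. It follows that
$$p^{-1}E\|\mathbf F_T-\mathbf F_\infty\|_F^2\le\{1+O(p/n)\}/T\to0.$$
By (7), it suffices to treat $\mathbf F_\infty$.

*Step 3: reduction to a diagonal matrix.* Fix a small $\epsilon$ and a large $K$. By Lemmas 2 and 4, each $f_{x_j}$ is within $\epsilon+\sqrt{2/K}$ of $g_j+h_{x_j}$ for some $g_j\in\mathcal V$. By (8), this replacement changes the spectral distribution by at most $4(\epsilon+\sqrt{2/K})$.

Dropping the $g_j$ changes the Gram matrix by a matrix of rank at most $2\dim\mathcal V=o(p)$. By Lemma 4, the off-diagonal part of the Gram matrix of the $h_{x_j}$ has expected squared Frobenius norm $O(p^2/n^{k+1})=o(p)$. Both are negligible by (7).

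The remaining diagonal entries are within $2/K$ of the i.i.d. variables $d_k(x_j)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution of these variables is at distance $o_P(1)$ from $\nu_n$. Let $n\to\infty$, and then let $\epsilon\to0$ and $K\to\infty$. □

**Proof of Corollary 1** By Theorem 3, it suffices to find the limit in distribution of $d_k(x)$ for one column $x$.

(1) For $y\neq0$, the vector $g_i=\sqrt{w_i}\,y_i/|y|$ has $Q_kg=0$. Hence
$$d_k(y)\le\|f_y-g\|^2\le E(1-|g|)^2\le E(1-|g|^2)^2=\frac{\sum_iy_i^4}{|y|^4}. \tag{9}$$
For $y=x$, the right side is at most $\max_ix_i^2/\sum_ix_i^2$, which tends to zero in probability under finite variance.

(2) Suppose $y^{(m)}\to y$ in $\ell^2$, where $y$ has infinite support. Then $E\sum_iw_i(y_i^{(m)}-y_i)^2\to0$, and $0<\sum_iw_iy_i^2<\infty$ almost surely. Thus $f_{y^{(m)}}\to f_y$ in norm, and $d_k$ is continuous at $y$.

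The decreasing rearrangement of $(|x_i|)$, suitably scaled and padded with zeros, converges in distribution in $\ell^2$ to $(\Gamma_i^{-1/\alpha})_{i\ge1}$. This is the order-statistics limit of LePage et al. (1981), with the squares of the small entries controlled by Karamata's theorem since $\alpha<2$. The continuous mapping theorem gives the stated law.

For a positive sequence, every $D_l$ is positive. The product of the $M_l$ is also positive, because $-\log M_l\le sa_l$. Thus (1), Theorem 1 and continuity show that the limiting variable lies in $(0,\gamma^k]$.

To identify the support, consider the sequences $(t^i)_{i\ge1}$ for $0<t<1$. Their residual weight is continuous in $t$. It tends to $\gamma^k$ as $t\to0$ by (6), and to $0$ as $t\to1$ by (9). It therefore suffices to show that a multiple of $(\Gamma_i^{-1/\alpha})$ lies in any given neighbourhood of $(t^i)$ with positive probability.

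Choose $r$ so that $(t^i)_{i>r}$ has small norm. The sum $\sum_{i>r}\Gamma_i^{-2/\alpha}$ is at most $\sum_{i>r}(\Gamma_i-\Gamma_r)^{-2/\alpha}$, which is finite and independent of $\Gamma_1,\dots,\Gamma_r$. A small fixed multiplier thus makes the tail small with positive probability. Independently, the first $r$ scaled entries approximate $t,\dots,t^r$ with positive probability, since $(\Gamma_1,\dots,\Gamma_r)$ has positive density on the increasing positive vectors.

(3) For i.i.d. positive variables with slowly varying tail, the ratio of the sum to the maximum tends to one in probability (Darling, 1952). Apply this to the $x_i^2$ with $w_i>0$, and let $i^*$ index their maximum. Given $x$ and the set of selected rows, each selected weight has mean $1/q$. Conditional Markov's inequality then gives $\sum_{i\ne i^*}w_ix_i^2/x_{i^*}^2\to0$ in probability.

Consequently, after sorting the rows by $|x_i|$ and changing signs, $E\|f_x-f^\circ\|^2\to0$. By (6), $d_k(x)\to\gamma^k$ in probability. □

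**Proof of Theorem 4** Choose $p'$ with $\max(p,n^k)\ll p'\ll n^{k+1}$. By Corollary 1(3), there are tie-free $n\times p'$ matrices for which
$$\mathbf R^\infty\succeq(\gamma^k-o(1))\,\mathbf P,$$
where $\mathbf P$ is an orthogonal projection of rank $r=(1-o(1))p'$.

We use the restricted invertibility theorem of Spielman and Srivastava (2012). For such a projection and $0<\epsilon<1$, it gives a principal submatrix of order at least $\lfloor\epsilon^2r\rfloor$ whose smallest eigenvalue is at least $(1-\epsilon)^2r/p'$. Take $\epsilon^2=p/r\to0$, and keep $p$ of the corresponding data columns. Their Bagging matrix is the corresponding principal submatrix of $\mathbf R^\infty$, which proves the first claim.

For an $n\times p$ dataset we have $0\preceq\mathbf R^{(t)}\preceq p\mathbf I$. The matrix Chernoff inequality (Tropp, 2012) gives, with $\lambda=\lambda_{\min}(\mathbf R^\infty)$ and $0<\epsilon<1$,
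$$\Pr\big(\lambda_{\min}(\mathbf R^{\rm Bag})\le(1-\epsilon)\lambda\mid\mathbf X\big)\le p\exp\{-\epsilon^2T\lambda/(2p)\}. \tag{10}$$
This proves the second claim. □

**Proof of Corollary 2** The limit follows from Theorems 2 and 4. If $\log p/\log n$ is bounded, Theorem 4 applies for some $k$. Otherwise the ratio diverges along a subsequence, and Theorem 2 applies there for every $k$. □

**Proof of Theorem 5** By (10), it suffices to treat $\mathbf R^\infty$. Let $x$ and $x'$ be independent columns, and choose $\eta$ with $n^{-k-1}\ll\eta\ll p^{-2}$.

*Step 1: removing the large directions.* The operator $\mathcal C=E[u_x\otimes u_x]$ on $\mathcal H$ has trace at most one. Let $\mathcal W$ be spanned by its eigenvectors with eigenvalues above $\eta$, and put $\Pi=I-P_{\mathcal W}$. Then $\dim\mathcal W\le1/\eta$ and
$$E\langle\Pi u_x,\Pi u_{x'}\rangle^2={\rm tr}\{(\Pi\mathcal C)^2\}\le\eta.$$
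The matrix $\mathbf R^\infty$ dominates the Gram matrix of the $\Pi u_{x_j}$. The off-diagonal part of the latter has expected squared Frobenius norm at most $p^2\eta\to0$. Hence
$$\lambda_{\min}(\mathbf R^\infty)\ge\min_j\|\Pi u_{x_j}\|^2-o_P(1). \tag{11}$$

*Step 2: a typical column.* For fixed $K$, Cauchy–Schwarz for the Hilbert–Schmidt inner product and Lemma 4 give
$$E\|P_{\mathcal W}h_x\|^2\le\big\{\dim\mathcal W\cdot E\langle h_x,h_{x'}\rangle^2\big\}^{1/2}\to0.$$
We have $\langle f_x,h_x\rangle=\|h_x\|^2\le\gamma^k$, so
$$\gamma^{k/2}\|\Pi u_x\|\ge\langle u_x,\Pi h_x\rangle\ge\|h_x\|^2-\|u_x-f_x\|-\|P_{\mathcal W}h_x\|.$$
The absolute entries have the slowly varying tail $1/\log\log t$. By the proof of Corollary 1(3) and Lemmas 1 and 4, the right side is at least $\gamma^k-2/K-o_P(1)$. Since $K$ is arbitrary,
$$\|\Pi u_x\|\ge\gamma^{k/2}-o_P(1). \tag{12}$$

*Step 3: all columns.* Fix $K$. Call a tie-free column *good* if each of its $K$ largest absolute entries is at least $n$ times the next. Outside an event of probability $O(e^{-\sqrt n/8})$, the $K+1$ smallest uniform variables of a column are below $n^{-1/2}$ and are separated by at least $e^{-\sqrt n/2}$. On that interval, the derivative of $e^{1/u}$ has absolute value at least $e^{\sqrt n}$, so the column is good for large $n$. As $p$ is polynomially bounded, all columns are good with probability tending to one.

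A row permutation acts unitarily on $\mathcal H$ by relabelling the draws and the coordinates. It sends $u_x$ to the feature of the permuted column. It therefore commutes with $\mathcal C$ and $\Pi$, and $\|\Pi u_x\|$ is a symmetric function of $x$. So we may sort each column by decreasing absolute value.

Let $x$ be good and sorted. Suppose a resample contains one of the first $K$ rows, and let $i$ be the first such row. The vector $(\sqrt{b_l}\,x_l/|x_i|)_l$ is then within $n^{-1/2}$ of ${\rm sign}(x_i)\sqrt{b_i}\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th coordinate vector. After projection orthogonal to $(\sqrt{b_l})_l$, the latter has squared length $b_i(1-b_i/n)$. This is at least $1/2$ unless $b_i=n$, in which case $u(x,b)=0$.

A resample misses the first $K$ rows with probability at most $e^{-K}$. Thus any two good sorted columns $x,\tilde x$ with the same first $K$ signs satisfy
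$$\|u_x-u_{\tilde x}\|\le2e^{-K/2}+O(n^{-1/2}).$$
Each sign pattern has probability $2^{-K}$. By (12), for any $\epsilon>0$ and all large $n$, each pattern has a good representative with $\|\Pi u_x\|\ge\gamma^{k/2}-\epsilon$. Every good column therefore satisfies
$$\|\Pi u_x\|\ge\gamma^{k/2}-\epsilon-2e^{-K/2}-O(n^{-1/2}).$$
Insert this in (11), and let $\epsilon\to0$ and $K\to\infty$. □
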